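\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{A Sharp Threshold for Root-$n$ Inference in the Proportional Likelihood Ratio Model with Many Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study inference for one coefficient of the proportional likelihood ratio model when the baseline distribution is unknown and the number $q$ of other covariates is proportional to the sample size $n$. The other covariates are arbitrary and no sparsity is assumed. We require bounded linear predictors, and a bounded covariate of interest that varies independently across units given the others. For baselines without a singular continuous part we find a sharp threshold, equal to the smallest probability that a response is not an atom. Root-$n$ estimation, uniformly over designs, is possible when $q/n$ is a constant below this threshold. Above it, this is impossible even with a known baseline. The threshold is attained by a permutation confidence interval that has a finite-sample coverage bound and needs no smoothness. If the continuous part of the baseline has an almost everywhere continuous density, it is also attained by an asymptotically normal estimator computable in polynomial time. For bounded responses and any fixed ratio $q/n\in(0,1)$, uniformly consistent estimation is possible if and only if the baseline has infinite support.
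\end{abstract}

\section{Introduction}

The proportional likelihood ratio model of Luo and Tsai (2012) is a generalized linear model with canonical link and an unspecified response distribution; see also Rathouz and Gao (2009). Split the covariate vector into a scalar $D$ and a vector $Z\in\R^q$. The model states that
\begin{align}\label{model}
\pr(Y\in dy\mid D,Z)=G_\theta(dy)\equiv\frac{\exp(\theta y)\,G(dy)}{\int\exp(\theta s)\,G(ds)},\qquad \theta=\beta D+Z^T\gamma\,.
\end{align}
The parameter of interest is $\beta$. The coefficients $\gamma$ and the baseline distribution $G$ are nuisance parameters.

Luo and Tsai (2012) fitted the model by maximum likelihood. Conditioning on the order statistics of the responses removes $G$ (Kalbfleisch, 1978). Liang and Qin (2000) applied this idea to pairs of observations, and Chan (2013) used it to handle unknown outcome-dependent selection. Goldberg and Gorfine (2019) studied the efficient score, proposed a family of Z-estimators, and proved asymptotic normality for responses with finite support. In all of this work $q$ is fixed. Ning et al.\ (2017) allow $q$ to exceed the sample size $n$ if $\gamma$ is sparse.

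In regressions with unit effects, network effects or many controls, $q$ is proportional to $n$ and $\gamma$ cannot be estimated consistently. In the linear model this does not prevent inference on $\beta$ (Cattaneo et al., 2018). For nonlinear models, the results known to us use more structure. One line of work takes the covariates to be Gaussian, or linear transformations of independent variables (Sur and Cand\`es, 2019; Chen et al., 2024; Bellec, 2025). Another uses a known likelihood, with nuisance parameters that belong to small independent groups (Bonhomme, 2012) or can be estimated at a polynomial rate (Bonhomme et al., 2024). Classical conditioning does not solve the problem either. The order statistics are sufficient for $G$ and $\sum_iZ_iY_i$ is sufficient for $\gamma$, but for generic covariates the two together determine the sample.

We ask how large $q$ can be when $G$ is unknown and the design is arbitrary. Throughout, the linear predictors are bounded, and $D$ is bounded and has independent variation given $Z$. We give three answers.

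First, if $G$ has no singular continuous part, the limit for root-$n$ inference is the expected number of responses that come from the continuous part of $G$. Below this limit, a permutation interval has length of order $n^{-1/2}$. Above it, no estimator has the root-$n$ rate uniformly over designs. Thus every response with a density, however rough, allows every ratio $q/n<1$. A zero-inflated continuous response allows ratios up to the nonzero fraction, and a count response allows no positive ratio.

Second, if the density of the continuous part is almost everywhere continuous, the same limit is reached by least squares regression of a transformed response. This estimator is asymptotically normal and has an explicit standard error.

Third, for bounded responses and any ratio $q/n\in(0,1)$, uniformly consistent estimation fails exactly when $G$ has finite support. With many covariates, the setting covered by the theorem of Goldberg and Gorfine (2019) is therefore the hardest one.

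\section{Semi-parametric Analysis}

From now on, $Z$ is a nonrandom $n\times q$ matrix with rows $Z_i^T$; random covariates are covered by conditioning. The pairs $(D_i,Y_i)$, $i=1,\ldots,n$, are independent. Given $D_i$, the response $Y_i$ has distribution $G_{\theta_i}$, where $\theta_i=\beta D_i+Z_i^T\gamma$. We write $D$, $Y$ and $\theta$ for the corresponding vectors. Fix $B>0$ and $v\in(0,1)$, and assume
\begin{itemize}
\item[(A1)] $|D_i|\le1$ and $\var(D_i)\ge v$ for every $i$.
\item[(A2)] $|\beta|+|Z_i^T\gamma|\le B$ for every $i$, and $\int e^{B|y|}dG(y)<\infty$.
\end{itemize}
The distributions of the $D_i$ are unknown and may depend on $i$ and $Z$ in any way. Let $\mathcal P_n(G,\kappa)$ be the set of all such models with baseline $G$ and $q\le\kappa n$. Let $g$ be the density of the absolutely continuous part of $G$, and put
\begin{align*}
e_\theta=\frac{dG_\theta}{dG},\qquad \rho(\theta)=\int e_\theta(y)g(y)\,dy,\qquad \rho_*=\min_{|\theta|\le B}\rho(\theta)\,.
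\end{align*}
The function $\rho$ is continuous, and $e_\theta(y)$ is at most a constant multiple of $e^{B|y|}$.

We begin with the limits that apply to every procedure.

\begin{thm}\label{lower}
Let $\kappa\in(0,1)$, and allow estimators to depend on $G$.
\begin{itemize}
\item[(i)] Suppose that, for some $|\theta_*|<B$, the atoms of $G_{\theta_*}$ have total mass greater than $1-\kappa$. Then, for every $K>0$,
\begin{align*}
\liminf_{n\to\infty}\ \inf_{\wh\beta}\ \sup_{\mathcal P_n(G,\kappa)}\pr\big(|\wh\beta-\beta|\ge Kn^{-1/2}\big)\ge\tfrac12\,.
\end{align*}
\item[(ii)] If $G$ has finite support, the same holds with $Kn^{-1/2}$ replaced by some constant $\delta>0$.
\end{itemize}
\end{thm}

The proof is in the Appendix. It uses the efficiency of the conditional score in mixture models (Lindsay, 1983), and the fact that a generic linear projection determines a vector with few continuous coordinates (Wu and Verd\'u, 2010). Part (ii) follows the reasoning of Chamberlain (2010) for binary panels. These are worst-case statements, and special designs can be easier.

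Below, $c$ and $C$ are positive constants that depend only on $G$, $B$, $v$, and $\kappa$ or the constant $\eps$ in (A3). All limits and order symbols are uniform over the models considered. We repeatedly use the following fact. If $U$ has at most $n$ independent coordinates in $[-1,1]$ and $P$ is an orthogonal projection, then
\begin{align}\label{tal}
\sum_iP_{ii}\var(U_i)\ge cn\quad\Longrightarrow\quad\pr(\|PU\|^2<cn/4)\le Ce^{-c'n}.
\end{align}
Indeed, $E\|PU\|^2\ge cn$, and a convex $1$-Lipschitz function of $U$ differs from its median by more than $t$ with probability at most $4e^{-t^2/16}$ (Talagrand, 1996).

\section{Estimation}

\subsection{A permutation interval}

We condition exactly on the order statistics, but only approximately on $Z^TY$. Adding noise to a statistic before conditioning on it is the idea behind the approximate co-sufficient sampling of Barber and Janson (2022).

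Let $\Pi$ be the projection on the column space of $Z$. Draw $\xi\sim N(0,I_n)$ independently of the data, and set $W=\Pi(Y+\xi/n)$. For $b\in\R$, define a distribution on the distinct rearrangements $y$ of $Y$ by
\begin{align}\label{Q}
Q_b(y)\propto\exp\Big\{bD^Ty-\frac{n^2}2\|W-\Pi y\|^2\Big\}.
\end{align}
Let $p^-(b)=Q_b\{y:D^Ty\le D^TY\}$ and $p^+(b)=Q_b\{y:D^Ty\ge D^TY\}$. For $\alpha\in(0,1)$, put
\begin{align*}
\mathcal C=\{b:\ p^-(b)>\alpha/2,\ p^+(b)>\alpha/2\}\,.
\end{align*}
The functions $p^\pm$ are continuous and monotone, their sum is at least one, and $p^\pm(b)\to1$ as $b\to\pm\infty$. Hence $\mathcal C$ is a nonempty interval. It does not use $G$, $B$ or $v$.

\begin{lemma}\label{cover}
In model \eqref{model}, for every $G$, $Z$ and $n$,
\begin{align*}
\pr(\beta\in\mathcal C\mid D)\ge1-\alpha-\frac{\|Z\gamma\|}{2n}\,.
\end{align*}
Under (A2), the last term is at most $B/(2n^{1/2})$.
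\end{lemma}

\begin{proof}
Let $\mathcal F$ be the $\sigma$-field generated by $D$, $W$ and the order statistics of $Y$. Since $G^{\otimes n}$ is exchangeable,
\begin{align*}
\pr(Y=y\mid\mathcal F)&\propto\exp\{\beta D^Ty+(Z\gamma)^T\Pi y-n^2\|W-\Pi y\|^2/2\}\\
&\propto\exp\{\beta D^Ty-n^2\|W^*-\Pi y\|^2/2\},
\end{align*}
where $W^*=W+Z\gamma/n^2$. If $W^*$ is used in \eqref{Q}, then $p^\pm(\beta)$ are valid conditional p-values and the coverage is at least $1-\alpha$. Given $(D,Y)$, the vectors $W$ and $W^*$ are Gaussian, and their means are $\|Z\gamma\|/n$ standard deviations apart. Their total variation distance is thus at most $\|Z\gamma\|/(2n)$.
\end{proof}

The main task is to show that $\mathcal C$ is short. This requires that $D^TY$ still fluctuates on the scale $n^{1/2}$ after the conditioning.

\subsection{A least squares estimator}\label{sec:ls}

Direct evaluation of \eqref{Q} takes exponential time, so we give a second construction. To motivate it, suppose that $G$ has a smooth density $g$. Integration by parts shows that $-g'(Y_i)/g(Y_i)$ has mean $\theta_i$, so this transformed response follows a linear model. We estimate the transformation from the residuals.

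For the rows in use, let $M$ be the projection on the orthogonal complement of the columns of $(1,D,Z)$, and let $N=\operatorname{tr}M$. Let $\wt D$ be the residual of $D$ on $(1,Z)$, and $w=\wt D/\|\wt D\|^2$. Then $M\theta=Mw=0$, $w^T1=0$ and $w^T\theta=\beta$. Applying functions coordinatewise, define
\begin{align*}
\wh\Gamma(\phi,\psi)=N^{-1}\phi(Y)^TM\psi(Y),\qquad\wh\ell(\psi)=N^{-1}\sum_iM_{ii}\psi'(Y_i)\,.
\end{align*}
For a Hilbert space $\mathcal H$ of functions and $\lambda\ge0$, let
\begin{align}\label{est}
\wh\psi=\operatorname*{argmin}_{\psi\in\mathcal H}\big\{\wh\Gamma(\psi,\psi)-2\wh\ell(\psi)+\lambda\|\psi\|_{\mathcal H}^2\big\},\qquad\wh\beta=w^T\wh\psi(Y)\,.
\end{align}
With $M=I$, this criterion is score matching (Hyv\"arinen, 2005; Sriperumbudur et al., 2017); see Xu et al.\ (2022) for parametric regression versions. The next lemma, proved in the Appendix, shows why it is useful even when $G$ has no density.

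\begin{lemma}\label{identity}
Condition on $D$. Suppose that $G$ is supported in $[-r,r]$, $|\theta_i|\le B$, $N\ge cn$ and $\|w\|^2\le C/n$. Then there is a function $\phi$ such that
\begin{align*}
E\wh\ell(\phi)=\beta,\qquad E\wh\Gamma(\phi,\psi)=E\{w^T\psi(Y)\}\quad\text{for all }\psi\in L^2(G)\,.
\end{align*}
It is analytic on the rectangle $|\operatorname{Re}y|\le2r$, $|\operatorname{Im}y|\le1/B$, and is bounded there by a constant that depends only on $r$, $B$, $c$ and $C$.
\end{lemma}

To obtain the root-$n$ rate for a rough $G$, we use the invariance of \eqref{model} under selection on the response. We discard observations deliberately, so that the remaining ones have a nearly smooth baseline.

\medskip\noindent\emph{Step 1 (selection).} Assign each unit to a pilot sample independently with probability $n^{-1/4}$. For an integer $r\ge2$, divide $(-r,r]$ into cells of length $1/r$, and each cell into $\lceil n^{1/8}\rceil$ equal bins. On a bin $I$, let $\wh g$ be the number of pilot responses in $I$ divided by $n^{3/4}|I|$. Call a cell active if the minimum of $\wh g$ on it is at least $r^{-2}$. On each cell, rescaled to $t\in(-1,1]$, let $\zeta_r=(1-t^{2r})^4$. Let $\chi_r$ be $\zeta_r$ times the cell minimum of $\wh g$ on active cells, and zero elsewhere. Choose the least $r\le\log n$ with $\int\chi_r\,dy\ge q/n+1/r$. Keep each non-pilot unit independently with probability $h(Y_i)$, where $h=\chi_r/\wh g$ and $0/0=0$.

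\medskip\noindent\emph{Step 2 (trimming).} Let $\mathcal S$ be the space of functions that are polynomials of degree at most $\lceil\log^2n\rceil$ on each active cell. Let $\{t_j\}$ be its basis of cellwise Chebyshev polynomials. Regress $D$ and each $t_j(Y)$ on $(1,Z)$. Draw a threshold uniformly from $[n^{0.45},2n^{0.45}]$, and drop every row at which some residual exceeds it in absolute value. Repeat, with new regressions and a new threshold, until a round drops no row.

\medskip\noindent\emph{Step 3 (regression).} On the remaining rows, compute \eqref{est} with $\mathcal H=\mathcal S$ and $\lambda=0$. Let $\wh\phi\in\mathcal S$ solve $\wh\Gamma(\wh\phi,\psi)=w^T\psi(Y)$ for all $\psi\in\mathcal S$. With $\wh F=w-N^{-1}M\wh\phi(Y)$, set
\begin{align}\label{se}
\wh\sigma^2=\sum_i\wh F_i^2\,\wh\psi'(Y_i)+N^{-2}\sum_{i,j}M_{ij}^2\,\wh\phi'(Y_i)\wh\phi'(Y_j)\,.
\end{align}
Additive constants in $\wh\psi$ and $\wh\phi$ do not matter. If a step is undefined, the output is arbitrary. The procedure takes polynomially many arithmetic operations. Step 2 takes the place of a Lindeberg condition on the design.

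\section{Asymptotic Results}

The root-$n$ results need the continuous responses to outnumber the covariates:
\begin{itemize}
\item[(A3)] $q\le\sum_{i=1}^nE\rho(\theta_i)-\eps n$ for a fixed $\eps>0$.
\end{itemize}

\begin{thm}\label{length}
Under (A1)--(A3), for every fixed $\alpha\in(0,1)$,
$\sup_{b\in\mathcal C}|b-\beta|=O_p(n^{-1/2})$.
\end{thm}

\begin{cor}
Suppose that $G$ has no singular continuous part, and let $\kappa\in(0,1)$. If $\kappa<\rho_*$, an estimator that does not use $G$ is root-$n$ consistent uniformly over $\mathcal P_n(G,\kappa)$. If $\kappa>\rho_*$, no estimator is, even when $G$ is known.
\end{cor}

For the first statement, take any point of $\mathcal C$ and $\eps=\rho_*-\kappa$. The second follows from Theorem~\ref{lower}(i) and the continuity of $\rho$.

\begin{thm}\label{normal}
Assume (A1)--(A3), and that $g$ has a version that is continuous at Lebesgue-almost every point. Then, for the estimator of Steps 1--3, $(\wh\beta-\beta)/\wh\sigma$ converges in distribution to $N(0,1)$. Moreover, $c\le n\wh\sigma^2\le C$ with probability tending to one.
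\end{thm}

\begin{thm}\label{consistent}
Suppose that the support of $G$ is an infinite subset of $[-1,1]$, and let $\kappa<1$. There is a space $\mathcal H$, depending only on $B$, for which the estimator \eqref{est}, computed from all rows with $\lambda=n^{-1/4}$, is consistent uniformly over $\mathcal P_n(G,\kappa)$.
\end{thm}

After rescaling, Theorems~\ref{consistent} and~\ref{lower}(ii) cover every bounded response. Theorems~\ref{normal} and~\ref{consistent} are proved in the Appendix.

\begin{proof}[Proof of Theorem~\ref{length}]
Write $\Ent$ for differential entropy. We show that a slightly perturbed response vector has entropy at least $-Cn$ given its order statistics. We then spread this deficit over a number of random directions proportional to $n$, so that the direction $D$ loses only a constant.

\textbf{Part 1: Separating $D$ from $Y$.}
By (A2) and dominated convergence, there is a bounded Borel set $J$, null for the singular part of $G$, on which $g$ is bounded, and such that $G_\theta(J)\ge\rho(\theta)-\eps/2$ for all $|\theta|\le B$. By (A3), $G(J)>0$. Let $G_J=G(\cdot\mid J)$, let $A=\{i:Y_i\in J\}$, and let $\nu_i$ be the distribution of $D_i$.

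Given $A$, the pairs are independent. For $i\in A$, the density of $(D_i,Y_i)$ with respect to $\nu_i\otimes G_J$ lies between two constants $2c_0$ and $C$. This pair can therefore be generated from $\nu_i\otimes G_J$ with probability $c_0$, and otherwise from a density between $c_0$ and $2C$. Let $S\subset A$ be the set of pairs generated in the first way. Let $\mathcal G$ be the $\sigma$-field generated by $A$, $S$, $(D_i)_{i\notin S}$ and $(Y_i,\xi_i)_{i\notin A}$. Given $\mathcal G$:
\begin{itemize}
\item the $Y_i$, $i\in A$, are independent, with densities between $c$ and $C$ with respect to $G_J$;
\item the $D_i$, $i\in S$, are independent with distributions $\nu_i$, and are independent of $(Y_A,\xi_A)$.
\end{itemize}

Let $\Pi_1$ be the projection in $\R^A$ on the column space of $Z_A$, and let $P=I-\Pi_1$. By (A3), $E|A|\ge q+\eps n/2$. Apply Chebyshev's inequality to $|A|$, and then to $S$ given $A$. With probability tending to one, $\operatorname{tr}P\ge\eps n/4$ and
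\begin{align}\label{trace}
\sum_{i\in S}P_{ii}\ge2k,\qquad k=\lfloor c_0\eps n/16\rfloor\,.
\end{align}
In Parts 2--4 we condition on $\mathcal G$ and assume \eqref{trace}.

\textbf{Part 2: The entropy given the order statistics.}
Let $m=|A|$, let $\wt Y=Y_A+\xi_A/n$, and let $O$ be the order statistics of $Y_A$. Given $O$, each of the $m!$ arrangements has probability at most $C^n/m!$. If $\varphi$ is the $N(0,n^{-2})$ density, the conditional density of $\wt Y$ therefore satisfies
\begin{align*}
p(\wt y\mid O)\le\frac{C^n}{m!}\prod_{i\in A}\sum_{j\in A}\varphi(\wt y_i-Y_j)\,.
\end{align*}
We have $\varphi\le n$. For $j\ne i$ we have $E\varphi(\wt Y_i-Y_j)\le C$, because $Y_j$ has a bounded Lebesgue density. Jensen's inequality gives
\begin{align}\label{ent}
\Ent(\wt Y\mid O)\ge\log m!-m\log(Cn)-Cn\ge-C'n\,.
\end{align}

\textbf{Part 3: The entropy in the direction $D$.}
For a fixed $d\in[-1,1]^A$, let
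\begin{align*}
f(d)=\Ent(n^{-1/2}d^T\wt Y\mid O,\Pi_1\wt Y)\,.
\end{align*}
The covariance matrix of $\wt Y$ is at most $CI$. Since the Gaussian distribution maximizes entropy for a given covariance, $f(d)\le C$. For the same reason, every orthogonal projection of $\wt Y$ has entropy at most $Cn$.

Take fixed vectors $d_1,\ldots,d_k$. Let $\Delta_j$ be the distance of $Pd_j$ from the span of $Pd_1,\ldots,Pd_{j-1}$, and suppose that every $\Delta_j$ is positive. Let $\Pi_2$ project on the span of all the $Pd_j$, and let $\Pi_3=P-\Pi_2$. By the chain rule and \eqref{ent},
\begin{align*}
\Ent(\Pi_2\wt Y\mid O,\Pi_1\wt Y)\ge\Ent(\wt Y\mid O)-\Ent(\Pi_1\wt Y)-\Ent(\Pi_3\wt Y)\ge-Cn\,.
\end{align*}
Given $\Pi_1\wt Y$, the vector $(d_j^T\wt Y)_{j\le k}$ is an affine image of $\Pi_2\wt Y$ with Jacobian $\prod_j\Delta_j$. Subadditivity of entropy yields
\begin{align}\label{sub}
\sum_{j=1}^kf(d_j)\ge-Cn+\sum_{j=1}^k\log(n^{-1/2}\Delta_j)\,.
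\end{align}

Now let $d_1,\ldots,d_k$ be independent copies of $D_A$ given $\mathcal G$. We have $\Delta_j=\|P_jd_j\|$, where $P_j$ is $P$ minus a projection of rank less than $k$ that is determined by the earlier copies. By \eqref{trace}, $\sum_{i\in S}(P_j)_{ii}\ge k$. By (A1), \eqref{tal} and a union bound, all the $\Delta_j$ exceed $cn^{1/2}$ with probability tending to one. On this event, \eqref{sub} and $f\le C$ show that at most a fraction $C/t$ of the $f(d_j)$ lie below $-t$. Taking the expectation of this fraction, we obtain, for every $t>0$,
\begin{align}\label{tail}
\pr\{f(D_A)<-t\mid\mathcal G\}\le C/t+o(1)\,.
\end{align}

\textbf{Part 4: Anti-concentration.}
Let $u$ be any variable measurable with respect to the $\sigma$-field $\mathcal F$ of Lemma~\ref{cover}. Fix $\delta\in(0,1/4)$. Condition also on a value of $D$ with $f(D_A)\ge-t$. By Part 1, this does not change the distribution of $(O,\wt Y)$. The variable $u$ is now a function of $(O,\Pi_1\wt Y)$.

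Let $T=n^{-1/2}D_A^T\wt Y$. Since $D_A^T\xi_A/n=O_p(n^{-1/2})$, the event $|D^TY-u|\le\delta n^{1/2}$ is contained, up to probability $o(1)$, in an event $\mathcal E=\{T\in I\}$. Here $I$ is an interval of length $4\delta$ determined by $(O,\Pi_1\wt Y)$.

Compare the distribution of $(T,O,\Pi_1\wt Y)$ with the one in which $T$ is replaced by an independent $N(ET,1)$ variable. The Kullback--Leibler divergence of the first from the second is
\begin{align*}
-f(D_A)+\tfrac12\log2\pi+\tfrac12\var T\le t+C\,.
\end{align*}
Under the second, $\mathcal E$ has probability at most $2\delta$. The data processing inequality gives $\pr(\mathcal E)\log\{1/(2\delta)\}\le t+C+\log2$. Take $t=\log^{1/2}(1/\delta)$, use \eqref{tail}, and remove the conditioning. Uniformly in $u$,
\begin{align}\label{ball}
\pr(|D^TY-u|\le\delta n^{1/2})\le C\log^{-1/2}(1/\delta)+o(1)\,.
\end{align}

\textbf{Part 5: The length of the interval.}
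As in Lemma~\ref{cover}, we may use $W^*$ in \eqref{Q} at a cost of $O(n^{-1/2})$ in probability. Then $Q_\beta$ is the conditional distribution of $Y$ given $\mathcal F$. Let
\begin{align*}
R_\delta=\max_uQ_\beta\{y:|D^Ty-u|\le\delta n^{1/2}\}\,.
\end{align*}
Since $Q_\beta$ has finite support, a maximizer can be chosen $\mathcal F$-measurable. So \eqref{ball} bounds $ER_\delta$.

For $a>0$, with probability at least $1-2a-ER_\delta/a$ we have both $p^+(\beta)>2a$ and $R_\delta\le a$. In that case $Q_\beta\{y:D^Ty>D^TY+\delta n^{1/2}\}\ge a$, and exponential tilting gives
\begin{align*}
p^-(\beta+Kn^{-1/2})\le e^{-K\delta}/a\,.
\end{align*}
Choose $a$ small, then $\delta$ small, and then $K$ so large that the right side is below $\alpha/2$. By monotonicity, $\sup\mathcal C\le\beta+Kn^{-1/2}$ with probability arbitrarily close to one for large $n$. The lower endpoint is treated symmetrically.
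\end{proof}

\section{Incomplete and Sampling-Biased Data}

Suppose that unit $i$ is observed with probability $h_1(Y_i)h_2(D_i,Z_i)$, as in Chan (2013). Let the unknown functions satisfy $0\le h_1\le1$, $\int h_1\,dG>0$ and $c\le h_2\le1$. Given the set of observed units, these units follow \eqref{model} with baseline proportional to $h_1G$. The density of $D_i$ changes by a factor that is bounded below, so (A1) holds with a smaller $v$. Our theorems therefore apply with this new baseline, and with $n$ equal to the number of complete cases.

Theorem~\ref{length} needs no regularity of $h_1$. For example, consider a linear regression with $N(0,1)$ errors, observed only when the response lies in an unknown Borel set of positive Lebesgue measure. Under (A1) and (A2), the interval $\mathcal C$ has root-$n$ length whenever $q\le\kappa n$ with $\kappa<1$.

Selection may also involve known factors $s_i(y)$, such as indicators of truncation intervals. Multiplying \eqref{Q} by $\prod_is_i(y_i)$ then preserves Lemma~\ref{cover}, with the same proof. We make no claim about the length in that case.

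We have not treated the critical ratio $\kappa=\rho_*$, the exact threshold for singular continuous baselines, or consistency for unbounded counts. The optimality proved here concerns the rate and the range of $q$, and not the asymptotic variance.

\appendix
\section*{Appendix}

\begin{proof}[Proof of Theorem~\ref{lower}]
For (ii), set $\theta_*=0$. Take integers $1\le p<\kappa m$ and an $m\times p$ matrix $z$. Let $Z$ consist of an intercept, with coefficient $\theta_*$, and $\lceil n/m\rceil$ diagonal blocks equal to $z$. Then $q\le\kappa n$ for large $n$. Deleting the surplus rows cannot increase total variation, so we ignore them.

For one block $(d,y)$, let $\nu$ be the product of the uniform distribution on $\{-1,1\}^m$ and $G_{\theta_*}^{\otimes m}$. Put $U=d^Ty$ and $S=(z^Ty,d)$. For small $\beta$, and $\omega$ in a small cube $\Omega$ centered at zero, the distribution proportional to $e^{\beta U+\omega^TS}\nu$ has independent rows that satisfy \eqref{model}, (A1) and (A2). For a bounded function $a$ on $\Omega$, define
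\begin{align*}
La(s)=\int_\Omega e^{\omega^Ts}a(\omega)\,d\omega,\qquad P_{\beta,a}\propto e^{\beta U}La(S)\,\nu\,.
\end{align*}
If $a>0$, independent blocks drawn from $P_{\beta,a}$ form a mixture of members of $\mathcal P_n(G,\kappa)$, all with coefficient $\beta$. Suppose that two such mixtures, with coefficients $0$ and $t$, have total variation distance $\tau$. Then every estimator errs by at least $t/2$ with probability at least $(1-\tau)/2$ at some member.

For (ii), take $p=1$, and choose $z$ so that $z^Ty$ is one-to-one on the finite set of possible $y$. Then $S$ determines $(d,y)$. Distinct exponentials are linearly independent on $\Omega$, so $L$ maps onto the finite-dimensional space of all functions of $(d,y)$ and has a bounded right inverse. For some small $t>0$ there is thus an $a\ge1/2$ with $La(S)=e^{-tU}L1(S)$. Hence $P_{t,a}=P_{0,1}$, which proves (ii).

For (i), choose $\kappa'<\kappa''<\kappa$ and a compact neighborhood of $\theta_*$ in $(-B,B)$ on which the nonatomic mass of $G_\theta$ is at most $\kappa'$. Take $m$ large and $p=\lceil\kappa''m\rceil$.

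Let $\mathcal A$ be the set of vectors in $\R^m$ with fewer than $p$ coordinates that are not atoms of $G$. It is a countable union of affine subspaces $V$ of dimension $p-1$. For fixed $y$ and $V$, the span of $V-y$ has dimension at most $p$, so $z^T$ is one-to-one on it for Lebesgue-almost every $z$. By Fubini's theorem we can choose $z$ so that, for $\nu$-almost every $y$,
\begin{align*}
y'\in\mathcal A\ \text{ and }\ z^Ty'=z^Ty\quad\Longrightarrow\quad y'=y\,.
\end{align*}
Shrink $\Omega$ so that all linear predictors lie in the chosen neighborhood.

Under $P_{0,1}$, Hoeffding's inequality gives $\pr(y\notin\mathcal A)\le e^{-cm}$, and $EU^4\le Cm^4$. Draw $(d',y')$ as a conditionally independent copy of $(d,y)$ given $S$. The two agree when $y'\in\mathcal A$. By the Cauchy--Schwarz inequality, for large $m$,
\begin{align*}
E\var(U\mid S)=\tfrac12E(U-U')^2\le Cm^2e^{-cm/2}<1\,.
\end{align*}

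The functions $La/L1$ are dense among the square-integrable functions of $S$. Indeed, if $f(S)$ is orthogonal to all of them, then $\int f(S)e^{\omega^TS}d\nu=0$ in the interior of $\Omega$, and $f=0$ by uniqueness of Laplace transforms. Hence some bounded $a$ satisfies $I\equiv\var\{U+La(S)/L1(S)\}\le1$.

The density of $P_{t,1+ta}$ with respect to $P_{0,1}$ is proportional to $e^{tU}(1+tLa/L1)$. The ratio $La/L1$ is bounded and $U$ has an exponential moment. The chi-squared divergence is therefore $t^2I+o(t^2)$ as $t\to0$. With $t=2Kn^{-1/2}$, the chi-squared divergence for all blocks together has limit at most $\exp(4K^2/m)-1$. Since $m$ is arbitrarily large, (i) follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{identity}]
Write $\Gamma=E\wh\Gamma$ and $\mu(\psi)=E\psi(Y)$. Then
\begin{align}\label{Gamma}
N\Gamma(\phi,\psi)=\sum_iM_{ii}\cov\{\phi(Y_i),\psi(Y_i)\}+\mu(\phi)^TM\mu(\psi)\,.
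\end{align}
Since $M1=0$ and $e^{-2Br}\le e_{\theta_i}\le e^{2Br}$ on $[-r,r]$,
\begin{align}\label{coercive}
c\var_G(\psi)\le\Gamma(\psi,\psi)\le C\var_G(\psi)\,.
\end{align}
Also $\|w\|_1\le C$ and $w^T1=0$, so $|w^T\mu(\psi)|\le C\var_G^{1/2}(\psi)$. The Riesz theorem gives $\phi$ with $\|\phi\|_{L^2(G)}\le C$ and $\Gamma(\phi,\psi)=w^T\mu(\psi)$ for all $\psi$.

Put $\mu=\mu(\phi)$ and $\bar e=N^{-1}\sum_iM_{ii}e_{\theta_i}$. By \eqref{Gamma}, $G$-almost everywhere,
\begin{align}\label{phi}
\phi\,\bar e=\sum_ic_ie_{\theta_i},\qquad c_i=w_i+N^{-1}\{M_{ii}\mu_i-(M\mu)_i\}\,.
\end{align}
Since $|\mu_i|\le C$ and $\|M\mu\|_1\le n^{1/2}\|\mu\|$, we have $\sum_i|c_i|\le C$. On the rectangle, $\operatorname{Re}\bar e(y)\ge\cos(1)\,\bar e(\operatorname{Re}y)\ge c$. So \eqref{phi} defines a bounded analytic version of $\phi$ there. Differentiate \eqref{phi} and integrate against $G$:
\begin{align*}
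E\wh\ell(\phi)+N^{-1}\sum_iM_{ii}\theta_i\mu_i=\sum_ic_i\theta_i=w^T\theta+N^{-1}\sum_iM_{ii}\theta_i\mu_i-N^{-1}\theta^TM\mu\,.
\end{align*}
As $M\theta=0$, this gives $E\wh\ell(\phi)=\beta$.
\end{proof}

The remaining proofs use the following bound.

\begin{lemma}\label{variance}
If $(a_i,b_i)$ are at most $n$ independent pairs with $|a_i|\le s$ and $Eb_i^2\le t^2$, then $\var(a^TMb)\le Cns^2t^2$.
\end{lemma}

\begin{proof}
Center $a$ and $b$. The two linear terms have variances at most $t^2\|MEa\|^2$ and $s^2\|MEb\|^2$. The diagonal term is a sum of independent variables, each with variance at most $4s^2t^2$. The off-diagonal term has variance at most $2s^2t^2\sum_{i,j}M_{ij}^2\le2ns^2t^2$.
\end{proof}

With $\phi$ from Lemma~\ref{identity}, let $R(\psi)=w^T\psi(Y)-\wh\Gamma(\phi,\psi)$. For nonrandom $\psi$, the two lemmas give
\begin{align}\label{R}
ER(\psi)=0,\qquad ER(\psi)^2\le C\|\psi\|_\infty^2/n\,.
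\end{align}
By definition, $\wh\beta=R(\wh\psi)+\wh\Gamma(\phi,\wh\psi)$.

\begin{proof}[Proof of Theorem~\ref{consistent}]
We have $N\ge(1-\kappa)n-2$. By \eqref{tal}, $\|w\|^2\le C/n$ with probability tending to one. Condition on such a $D$.

Choose $\varrho>1$ so that the ellipse with foci $\pm1$ and semiaxis sum $\varrho^2$ lies in the rectangle of Lemma~\ref{identity} with $r=1$. Let $\mathcal H$ have orthonormal basis $\varrho^{-j}T_j$, $j\ge1$, where $T_j$ are the Chebyshev polynomials. Its elements are analytic near $[-1,1]$, and its closed balls are compact in $C^1[-1,1]$. By Bernstein's theorem (Trefethen, 2013, Theorem 8.1), boundedness of $\phi$ on the ellipse makes its Chebyshev coefficients $O(\varrho^{-2j})$. So $\|\phi\|_{\mathcal H}\le C$ after subtracting a constant.

Summing variances over the basis shows that $R$ and $\wh\Gamma-\Gamma$ have norms $O_p(n^{-1/2})$ on $\mathcal H$. Let $f=\lambda\wh\psi$. The normal equations, tested against $\phi$ and $f$, give
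\begin{gather*}
\wh\beta-\beta=\lambda^{-1}R(f)+\{\wh\ell(\phi)-\beta\}-\langle f,\phi\rangle_{\mathcal H}\,,\\
\lambda^{-1}\wh\Gamma(f,f)+\|f\|_{\mathcal H}^2=\wh\ell(f)\le\|f'\|_\infty\le C\|f\|_{\mathcal H}\,.
\end{gather*}
The second line gives $\|f\|_{\mathcal H}\le C$ and $\wh\Gamma(f,f)\le C\lambda$. By \eqref{coercive}, $\var_G(f)=o_p(1)$. An element of $\mathcal H$ with zero variance is constant on an infinite compact set, and hence is zero. Compactness now gives $\|f'\|_\infty=o_p(1)$, and so $\|f\|_{\mathcal H}=o_p(1)$. All three terms in the first line tend to zero in probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{normal}]
Write $a\lesssim b$ if $|a|\le C(\log n)^Cb$, and $a\lesssim_pb$ if this holds with probability tending to one. Supremum norms are taken over the active cells, and derivatives within cells.

\textbf{Part 1: Selection.}
Let $m(y)=n^{-1}\sum_iEe_{\theta_i}(y)$, so that $|m'/m|\le B$. Let $\bar g=E\wh g$ be the histogram of the measure $mG$. For fixed $r$, $\var(\wh g)\le Cn^{-5/8}\bar g$. By Chebyshev's inequality and a union bound, with probability tending to one,
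\begin{align}\label{hist}
|\wh g-\bar g|\le n^{-1/8}(1+\bar g)\quad\text{on every bin.}
\end{align}
Let $g_r$ be the cellwise infimum of $g$, and zero outside $(-r,r]$. Throughout the cell containing $y$, we have $\bar g\ge e^{-B/r}m(y)g_r(y)$. Inactive cells account for a loss of at most $2/r$, so
\begin{align*}
\int\chi_r\,dy\ge e^{-B/r}\int\zeta_rg_rm\,dy-2/r-o(1)\,.
\end{align*}
As $r\to\infty$, $g_r\to g$ almost everywhere and $\zeta_r\to1$ locally in measure. Thus $\int(g-\zeta_rg_r)e^{B|y|}dy\to0$. By (A3), $\int gm\,dy\ge q/n+\eps$. Hence the selected $r$ is at most a constant $r_0$ with probability tending to one.

Condition on a pilot of size $o(n)$ for which this bound and \eqref{hist} hold. On active cells, $\bar g/\wh g=1+O(n^{-1/8})$ and $c\zeta_r\le\chi_r\le C\zeta_r$. For each bin $I$ and each continuously differentiable $f$, it follows that
\begin{align}\label{bin}
\Big|\int_Ifhm\,dG-\int_If\chi_r\,dy\Big|\le Cn^{-1/8}|I|\,\|f\|_{C^1}\,.
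\end{align}
Taking $f=1$ shows that at least $q+n/(2r_0)$ rows are kept, with probability tending to one. The probability of keeping a row, given $D_i$, is bounded below. So, given the kept set, its $D_i$ are independent with variances at least $cv$.

Given also $D$, the kept responses are independent with distributions $H_{\theta_i}$, where $H\propto hG$. Let $H^0$ have density proportional to $\chi_r/m$. By \eqref{bin} with $f=e^{\theta_iy}/m$, we can couple $Y_i$ with $Y_i^0\sim H^0_{\theta_i}$, independently over $i$, so that they lie in the same bin with probability $1-O(n^{-1/8})$. Consequently,
\begin{align}\label{couple}
E|f(Y_i)-f(Y_i^0)|^j\le Cn^{-1/8}\|f\|_{C^1}^j,\qquad j=1,2\,.
\end{align}

\textbf{Part 2: Trimming.}
Consider an oracle version of Step 2 that uses the same thresholds, but replaces $t_j(Y)$ by its conditional mean. Its residual sums of squares add up to $\lesssim n$, and each dropped row reduces this total by at least $n^{0.9}$. So the numbers of dropped rows and of rounds are $\lesssim n^{0.1}$.

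The oracle row sets do not depend on the kept responses. On each of them, by Hoeffding's inequality, the actual and oracle residuals differ by at most $\log n$, except with probability $o(n^{-1})$. In each round, $\lesssim n^{0.1}$ oracle residuals exceed $n^{0.45}/2$ in absolute value. The new threshold falls within $\log n$ of one of these values with probability $\lesssim n^{-0.35}$. Summing over rounds, the two versions coincide with probability tending to one. We may thus use the oracle rows.

Apply \eqref{tal} with a union bound over all ways to delete at most $n^{1/5}$ kept rows. With probability tending to one, $\|\wt D\|^2\ge cn$ and $N\ge cn$. From now on, condition on $D$, the kept set and the thresholds. The stopping rule bounds the residuals on $(1,Z)$, and $Ma$ differs from the residual of $a$ by $(w^Ta)\wt D$. Hence, for $\psi\in\mathcal S$,
\begin{align}\label{flat}
1\le n\|w\|^2\le C,\qquad\|w\|_\infty\le Cn^{-0.55},\qquad\|ME\psi(Y)\|_\infty\lesssim n^{0.45}\|\psi\|_\infty\,.
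\end{align}

\textbf{Part 3: Linearization.}
The dimension of $\mathcal S$ is $\lesssim1$. Markov's inequality for polynomials gives $\|\psi'\|_\infty\le C\log^4n\,\|\psi\|_\infty$ on $\mathcal S$. So $|\psi|$ exceeds half its maximum on an interval of length $c\log^{-4}n$. The density of $H^0$ is comparable to the fourth power of the distance to the cell boundary. Therefore $\|\psi\|_{C^2}\lesssim\|\psi\|_{L^2(H^0)}$ on $\mathcal S$.

Let $\Lambda=m'/m-\zeta_r'/\zeta_r$ and $u_i=\Lambda(Y_i^0)-\theta_i$. Then $Eu_i^4\le C$. Integration by parts gives
\begin{align}\label{stein}
E\{u_if(Y_i^0)\}=Ef'(Y_i^0)\,.
\end{align}
The boundary terms vanish for every $f$ used below, because $f$ has at most simple poles at the cell boundaries.

Let $\Gamma^0$ and $\ell^0$ be the expectations of $\wh\Gamma$ and $\wh\ell$ with $Y^0$ in place of $Y$. By \eqref{Gamma}, \eqref{stein} and $M\theta=0$, we have $\ell^0(\psi)=\Gamma^0(\Lambda,\psi)$ on $\mathcal S$. Let $\psi_*$ be the $\Gamma^0$-projection of $\Lambda$ on $\mathcal S$, normalized to have the same $H^0$-mean as $\Lambda$. The function $m'/m$ is uniformly Lipschitz, $r\le r_0$, and polynomials are dense in $L^2(\zeta_r)$ on each cell. By \eqref{coercive}, $\|\psi_*-\Lambda\|_{L^2(H^0)}\to0$.

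Take $\phi$ from Lemma~\ref{identity} for the baseline $H$. By Bernstein's theorem, some $\phi_n\in\mathcal S$ has $\|\phi_n-\phi\|_{C^1}=O(n^{-2})$. Use an $L^2(H^0)$-orthonormal basis of the mean-zero elements of $\mathcal S$. By \eqref{couple} and Lemma~\ref{variance}, the entries of $\wh\Gamma-\Gamma^0$ and $\wh\ell-\ell^0$ are $\lesssim_pn^{-1/16}$. By \eqref{R}, the entries of $R$ are $\lesssim_pn^{-1/2}$. Also $\Gamma^0\ge cI$, and
\begin{align*}
\wh\Gamma(\wh\phi-\phi_n,\psi)=R(\psi)+\wh\Gamma(\phi-\phi_n,\psi),\qquad\psi\in\mathcal S\,.
\end{align*}
Solving the two linear systems, we obtain, up to additive constants,
\begin{align}\label{close}
\|\wh\psi-\psi_*\|_{C^1}+\|\wh\phi-\phi\|_{C^1}\lesssim_pn^{-1/16}\,.
\end{align}
In particular $R(\wh\psi-\psi_*)=o_p(n^{-1/2})$. Since $\wh\Gamma(\phi_n,\wh\psi)=\wh\ell(\phi_n)$,
\begin{align*}
\wh\beta-\beta=T+o_p(n^{-1/2}),\qquad T=R(\psi_*)+\wh\ell(\phi)-\beta\,.
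\end{align*}

Replace $(Y,\psi_*)$ by $(Y^0,\Lambda)$ in $T$. With $F=w-N^{-1}M\phi(Y^0)$, and $\partial_i$ the derivative in $Y_i^0$, the result is
\begin{align*}
T^0=\sum_i(F_iu_i-\partial_iF_i)\,.
\end{align*}
We have $ET=0$ by Lemma~\ref{identity}, and $ET^0=0$ by \eqref{stein}. Up to the factor $-N^{-1}$, their bilinear terms differ by
\begin{align*}
\{\phi(Y)-\phi(Y^0)\}^TM\psi_*(Y)+\phi(Y^0)^TM\{\psi_*(Y)-\Lambda(Y^0)\}\,.
\end{align*}
By \eqref{couple} and Lemma~\ref{variance}, both summands have variance $o(n)$. The other differences are sums of independent terms with total variance $o(n^{-1})$. Thus $\wh\beta-\beta=T^0+o_p(n^{-1/2})$.

\textbf{Part 4: Normality.}
Let $\sigma^2=E(T^0)^2$, which is at most $C/n$ by Lemma~\ref{variance}. By \eqref{stein} and $Mw=0$, we have $E(T^0w^TY^0)=E(F^Tw)=\|w\|^2$. The Cauchy--Schwarz inequality then gives $\sigma^2\ge c\|w\|^2\ge c/n$.

Let $a=EF$, so that $\|a\|^2\le C/n$. By \eqref{couple}, $\|E\phi(Y^0)-E\phi_n(Y)\|\le Cn^{3/8}$. With \eqref{flat}, this gives $\|a\|_\infty\lesssim n^{-0.55}$.

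Let $x=\phi(Y^0)-E\phi(Y^0)$, and let $M_\triangle$ be the strictly lower triangular part of $M$. Splitting the triangle into dyadic layers of blocks shows that $\|M_\triangle\|\le C\log n$. The variable $T^0$ is the sum of the martingale differences
\begin{align*}
\Delta_i=a_iu_i+N^{-1}\big[M_{ii}\{\phi'(Y_i^0)-x_iu_i\}-u_i(M_\triangle x)_i-x_i(M_\triangle u)_i\big]\,.
\end{align*}
The rows of $M_\triangle$ have norm at most one, so $\sum_iE\Delta_i^4\le C(\sum_ia_i^4+n^{-3})\lesssim n^{-2.1}$.

The sum $V$ of the conditional variances is a quadratic polynomial in $(x,u)$. Its linear coefficients have Euclidean norm $\lesssim n^{-3/2}$, and its quadratic coefficients have Frobenius norm $\lesssim n^{-3/2}$. So $\var V\lesssim n^{-3}$. By Heyde and Brown (1970), the Kolmogorov distance of $T^0/\sigma$ from $N(0,1)$ is at most $C\{\sigma^{-4}(\sum_iE\Delta_i^4+\var V)\}^{1/5}$, which tends to zero.

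\textbf{Part 5: The standard error.}
Applying \eqref{stein} twice, as in the Gaussian formula of Bellec and Zhang (2021), gives
\begin{align*}
\sigma^2=E\Big\{\sum_iF_i^2\Lambda'(Y_i^0)+\sum_{i,j}\partial_iF_j\,\partial_jF_i\Big\},\qquad\partial_jF_i=-N^{-1}M_{ij}\phi'(Y_j^0)\,.
\end{align*}
Let $V^0$ be \eqref{se} with $(Y^0,\phi,\psi_*)$ in place of $(Y,\wh\phi,\wh\psi)$. We have $\|F\|^2\le C/n$ and $\sum_jM_{ij}^2\le1$. Moreover, $F_i$ is within $C/n$ of a variable independent of $(Y_i,Y_i^0)$. By \eqref{couple} and \eqref{close},
\begin{align*}
\|\wh F-F\|\lesssim_pn^{-9/16},\qquad\sum_i(F_i^2+n^{-2})|f(Y_i)-f(Y_i^0)|\lesssim_pn^{-9/8}
\end{align*}
for $f=\psi_*'$ and $f=\phi'$. Together with \eqref{close}, these bounds give $\wh\sigma^2-V^0=o_p(n^{-1})$.

Next, let $\delta=\psi_*-\Lambda$. By \eqref{stein}, the same near independence, and $\|\delta\|_{L^2(H^0)}\to0$,
\begin{align*}
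EV^0-\sigma^2=\sum_iE\{F_i^2\delta'(Y_i^0)\}=\sum_iE\{\delta(Y_i^0)(F_i^2u_i-2F_i\partial_iF_i)\}=o(n^{-1})\,.
\end{align*}

Finally, let $s_i=F_i\psi_*'(Y_i^0)$. Resampling $Y_j^0$ changes $F$ by $O(n^{-1})$ times the $j$th column of $M$. It therefore changes $V^0$ by $\lesssim n^{-1}|(Ms)_j|+F_j^2+n^{-2}$. Since $\|s\|^2\lesssim n^{-1}$ and $EF_j^4\le C(a_j^4+n^{-4})$, the Efron--Stein inequality gives $\var V^0\lesssim n^{-2.1}$. Hence $\wh\sigma^2/\sigma^2\to1$ in probability.

All bounds are uniform over the conditioning events, whose probability tends to one. This completes the proof.
\end{proof}

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Barber, R. F. and Janson, L. (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. \emph{Ann. Statist.} 50.

Bellec, P. C. (2025). Observable adjustments in single-index models for regularized M-estimators with bounded $p/n$. \emph{Ann. Statist.} 53.

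Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Ann. Statist.} 49.

Bonhomme, S. (2012). Functional differencing. \emph{Econometrica} 80.

Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304, revised 2026.

Cattaneo, M. D., Jansson, M. and Newey, W. K. (2018). Inference in linear regression models with many covariates and heteroscedasticity. \emph{J. Amer. Statist. Assoc.} 113.

Chamberlain, G. (2010). Binary response models for panel data: identification and information. \emph{Econometrica} 78.

Chan, K. C. G. (2013). Nuisance parameter elimination for proportional likelihood ratio models with nonignorable missingness and random truncation. \emph{Biometrika} 100.

Chen, X., Liu, L. and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.

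Goldberg, Y. and Gorfine, M. (2019). Semiparametric analysis of the proportional likelihood ratio model and omnibus estimation procedure. arXiv:1906.00723.

Heyde, C. C. and Brown, B. M. (1970). On the departure from normality of a certain class of martingales. \emph{Ann. Math. Statist.} 41.

Hyv\"arinen, A. (2005). Estimation of non-normalized statistical models by score matching. \emph{J. Mach. Learn. Res.} 6.

Kalbfleisch, J. D. (1978). Likelihood methods and nonparametric tests. \emph{J. Amer. Statist. Assoc.} 73.

Liang, K.-Y. and Qin, J. (2000). Regression analysis under non-standard situations: a pairwise pseudolikelihood approach. \emph{J. R. Stat. Soc. B} 62.

Lindsay, B. G. (1983). Efficiency of the conditional score in a mixture setting. \emph{Ann. Statist.} 11.

Luo, X. and Tsai, W. Y. (2012). A proportional likelihood ratio model. \emph{Biometrika} 99.

Ning, Y., Zhao, T. and Liu, H. (2017). A likelihood ratio framework for high-dimensional semiparametric regression. \emph{Ann. Statist.} 45.

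Rathouz, P. J. and Gao, L. (2009). Generalized linear models with unspecified reference distribution. \emph{Biostatistics} 10.

Sriperumbudur, B., Fukumizu, K., Gretton, A., Hyv\"arinen, A. and Kumar, R. (2017). Density estimation in infinite dimensional exponential families. \emph{J. Mach. Learn. Res.} 18.

Sur, P. and Cand\`es, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. \emph{Proc. Natl. Acad. Sci. USA} 116.

Talagrand, M. (1996). A new look at independence. \emph{Ann. Probab.} 24.

Trefethen, L. N. (2013). \emph{Approximation Theory and Approximation Practice}. SIAM.

Wu, Y. and Verd\'u, S. (2010). R\'enyi information dimension: fundamental limits of almost lossless analog compression. \emph{IEEE Trans. Inform. Theory} 56.

Xu, J., Scealy, J. L., Wood, A. T. A. and Zou, T. (2022). Generalized score matching for regression. arXiv:2203.09864.

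\endgroup
\end{document}
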